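# On the hardness of learning to track state: classifying the automata that bidirectional transformers can learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well bidirectional transformers with randomly initialized positional embeddings can learn a fixed finite automaton, from random words labeled only with the final answer. The best accuracy is given by an explicit quotient of the transition monoid. A suitable transformer approaches it in polynomial time, while exceeding it on words of length $n$ takes $2^{\Omega(n)}$ steps at any depth. The lower bound needs no hardness assumption. It holds for noisy gradient descent on networks of any size, and for noiseless online SGD or Adam with $o(n^2)$ bits of training state. As applications, (i) only the abelianization of a group word problem can be learned; (ii) a regular language is learnable exactly when, for some word $u$, the order of the letters between two occurrences of $u$ never matters. For large vocabularies, as in many-term modular addition, we also prove lower bounds that cover causal transformers and recurrent networks.

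## 1 Introduction

Tracking the state of a finite automaton has become a standard test of sequential reasoning in neural networks. The basic instance is the *word problem* of a finite group: given $x_1,\dots,x_n$, output their product. What transformers can represent here is well understood. Logarithmic depth suffices for every automaton, and constant depth suffices for solvable ones [LAG+23]. Constant depth does not suffice for non-solvable groups unless $\mathsf{TC}^0=\mathsf{NC}^1$ [Bar89, MS23].

These results do not say which solutions training can find. Experiments often supply the state after every prefix [HFX+26], and training becomes unreliable when such labels are withheld [LAG+23]. Classical hardness results do not explain this. They concern an unknown member of a large class, whereas multiplication in $S_5$ is one known function. This leaves the question:

> *Which fixed automata can a transformer learn from final answers alone? When it fails, how much of the answer can it learn?*

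We answer this question for models whose training treats all input positions alike, in the following sense.

**Definition 1.1 (Equivariant learner).** Let a finite group $\Gamma$ act on inputs and on labels. Write $g\mathcal D$ for the law of $(gx,gy)$ when $(x,y)\sim\mathcal D$. A randomized learner $\mathcal A$ is *$\Gamma$-equivariant* if $\mathcal A(g\mathcal D)$ has the same law as $g\circ\mathcal A(\mathcal D)\circ g^{-1}$ for all $\mathcal D$ and all $g\in\Gamma$.

**Examples of equivariant sequence models.** A learner is *position-equivariant* if $\Gamma=S_n$ permutes the input positions and fixes the labels. This holds for bidirectional transformers with i.i.d. initial positional embeddings, when the answer is read from a dedicated token or by pooling. The model may have any depth and may be looped.

A learner is *vocabulary-equivariant* if $\Gamma$ consists of all renamings of the input tokens. This holds for any architecture that reads its input through an embedding table with i.i.d. initial rows, including causal transformers, recurrent networks and state-space models. See Section 2.2.

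**Summary of this work.** For every finite automaton on i.i.d. letters, we find the limit of efficient position-equivariant learning, and prove that passing it takes exponential time. For every finite group presented through a large vocabulary, we prove that vocabulary-equivariant learners cannot efficiently beat guessing.

### 1.1 Related work

The closest work is [ABL+24]. It conjectures that bidirectional transformers weakly learn only labels that correlate with the token histogram and $O(1)$ individual tokens. It proves one instance, a cycle task that encodes a product in $S_3$, against noisy or rounded population gradient descent with polynomial hyperparameters. We treat every finite automaton, identify the attainable accuracy, and cover noiseless stochastic optimizers. Our optimal predictor uses only the histogram and $O(1)$ tokens, so the conjectured barrier holds for all of these tasks.

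Learning an *unknown* automaton is hard under cryptographic assumptions [KV94, DV21]. Statistical query lower bounds are known for random semiautomata with many states [GFNL25] and for compositions with hidden permutations [WNB+25]. For fixed targets, [MLWS24] proves lower bounds for equivariant kernel methods on modular addition, and [MKM+26] analyzes two-layer networks on sequential group composition. Our lower bounds allow feature learning at any depth.

Equivariance was used to pass from one target to its whole orbit in [Ng04, Sha18, LZA21]. For noisy gradient descent we use the alignment bound of [AB22], which refines an argument of [AS20]. For noiseless training we adapt the memory–sample argument of [Raz17, GRT18]. See also [BOY18] for non-binary labels, and [MT17] for memory bounds applied to neural networks. We prove the versions that we need.

### 1.2 Contribution 1: Classification under position symmetry

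A long random word almost always lands in the minimal ideal of the automaton's transition monoid. In Section 3 we divide this ideal into *classes* of equal size. Two elements share a class when one can be turned into the other by rearranging the interior of a word.

**Theorem 1.2 (Informal statement of Theorem 3.2).** *A position-equivariant learner needs $2^{\Omega(n)}$ steps to predict better than one can from the class alone. This holds for noisy gradient descent, and for every one-pass optimizer with $o(n^2)$ bits of state. Conversely, a one-layer transformer comes within any fixed $\epsilon$ of that accuracy in polynomial time.*

A transformer of width $w$ and depth $l$ has $O(nw+lw^2)$ parameters. The memory condition therefore allows width $n^{0.99}$, with polylogarithmic depth and precision. It is optimal up to a factor of $\log n$ (Remark 3.4).

**Proof ideas.** We construct a word $w_*$ of constant length with a set of rearrangements that runs exactly once through a class. We then apply independent rearrangements to $\Omega(n)$ disjoint windows of the input. Given two random inputs, there is almost always a window where the first reads $w_*$ and the second repeats a single letter. Rearranging that window randomizes the first label and leaves the second unchanged. Hence the covariance kernel of the orbit vanishes outside an exponentially small set.

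**Application: Regular languages.** We obtain a decidable criterion for learnability (Corollary 3.5). Star-free languages and modular letter counts meet it. The language "the string $11$ occurs an even number of times" does not, although constant-depth transformers represent it.

**Application: Group word problems.** For a group $G$, the limiting accuracy is $1/|[G,G]|$. Thus learnability is decided by commutativity, while constant-depth representability is decided by solvability. We compute the alignment exactly (Theorem 3.6). We also show that efficient noisy training on a non-abelian group needs an intermediate label every $O(\log n)$ positions.

### 1.3 Contribution 2: Hardness for every architecture with an embedding table

Adding many numbers modulo a large $q$ is empirically hard to learn from uniform data [SAWL24]. We prove this for every group, without assuming any symmetry among positions.

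**Theorem 1.3 (Informal statement of Theorem 4.1).** *Suppose that $q$ tokens name the elements of a finite group $G$, each equally often, and that $\min(n,q)\gg\log|G|$. Then vocabulary-equivariant noisy gradient descent needs $2^{\Omega(\min(n,q))}$ steps to beat guessing on products of $n$ tokens. So does every such one-pass optimizer with $o(q\min(n,q)/\log|G|)$ bits of state.*

**Proof idea.** Two namings of the vocabulary define a random walk on $G\times G$, as in [GFNL25]. For almost all pairs of namings this walk mixes rapidly, so the two labels are nearly independent.

## 2 Preliminaries

**Notation.** Inputs and labels range over finite sets, and $z=(x,y)$ denotes an example. A predictor $h$ may be randomized. Its accuracy $\mathrm{acc}_{\mathcal D}(h)$ is the mean under $\mathcal D$ of its *score* $z\mapsto\mathbb P[h(x)=y]\in[0,1]$. We write
$$\mathrm{acc}(\mathcal A,\mathcal D)=\mathbb E\,\mathrm{acc}_{\mathcal D}(\mathcal A(\mathcal D)),\qquad \mathrm{opt}(\mathcal D)=\max_h\mathrm{acc}_{\mathcal D}(h).$$
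For a word $x$ and a permutation $\pi$ of its positions, let $x^\pi=x_{\pi(1)}\cdots x_{\pi(n)}$. We write $w\approx w'$ if $w'$ is a rearrangement of $w$. A word *contains* $u$ if $u$ occurs in it contiguously.

### 2.1 Noisy and noiseless training

Both kinds of learner have free access to a random seed and a step counter.

**Definition 2.1.** A *noisy gradient learner* runs for $T$ steps. At step $t$ it adaptively chooses a vector-valued function $v_t$ with $\|v_t(z)\|\le R$, and receives $\mathbb E_{\mathcal D}[v_t]+\mathcal N(0,\tau^2I)$. Its *cost* is $TR^2/\tau^2$.

Taking $v_t$ to be the clipped per-example gradient gives noisy gradient descent with any loss and any update rule. The number of parameters is unrestricted.

**Definition 2.2.** A *streaming learner* reads $T$ independent examples one at a time, and keeps $B$ bits of state between examples. Its output is determined by its seed and final state.

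This includes minibatch SGD and Adam on fresh examples. The state holds the trainable weights, the optimizer's moments and a gradient accumulator, each rounded coordinatewise. Computation on each example is unrestricted, and no noise is added to gradients or labels.

### 2.2 Symmetries of the network imply equivariance of training

**Proposition 2.3 (cf. [Ng04, LZA21]).** *Suppose that for each $g\in\Gamma$ there is a permutation $P_g$ of the parameters that preserves the initialization law, commutes with the update rule, and satisfies*
$$\mathrm{loss}(P_g\theta;gz)=\mathrm{loss}(\theta;z),\qquad h_{P_g\theta}=g\circ h_\theta\circ g^{-1}.$$
*Then training is $\Gamma$-equivariant, in either model.*

*Proof.* Couple the runs on $\mathcal D$ and $g\mathcal D$ by applying $g$ to the examples, and $P_g$ to the initialization and the noise. The gradient at $(P_g\theta,gz)$ is $P_g$ times the gradient at $(\theta,z)$. Clipping and coordinatewise rounding commute with $P_g$. By induction, the second run is the image of the first under $P_g$. ∎

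In our two examples, $P_g$ permutes the rows of the positional or token embedding table. SGD, momentum, weight decay and Adam commute with such permutations.

### 2.3 Lower bounds from orbits

Fix a distribution $\mu$ on $\Gamma$. Fix also a reference distribution $\mathcal D_0$ on examples, such that $g\mathcal D$ has a density $L_g$ with respect to $\mathcal D_0$ for each $g$ in the support of $\mu$. Norms of functions of $g$ refer to $\mu$, and norms of functions of $z$ refer to $\mathcal D_0$.

**Definition 2.4.** For $f:\Gamma\to\mathbb R$, let $\Delta_f(z)=\mathbb E_{g\sim\mu}[f(g)(L_g(z)-1)]$. The *alignment* is $\mathcal C=\sup_{\|f\|_2=1}\|\Delta_f\|_2^2$. The orbit is *$(\gamma,\delta)$-spread* if for all $f$,
$$\|\Delta_f\|_2^2\le\gamma\|f\|_1^2+\delta\|f\|_2^2 .$$

An orbit is always $(\mathcal C,\mathcal C)$-spread, and a $(\gamma,\delta)$-spread orbit has $\mathcal C\le\gamma+\delta$. By duality, $\mathbb E_g\langle v,L_g-1\rangle^2\le\mathcal C\|v\|_2^2$ for every function $v$ of $z$. Moreover, $\mathcal C$ is the operator norm of each of the kernels
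$$Q(g,g')=\langle L_g-1,L_{g'}-1\rangle,\qquad Q^*(z,z')=\mathbb E_g[(L_g(z)-1)(L_g(z')-1)].$$

The following two lemmas are proved in Appendix A.

**Lemma 2.5 (after [AB22]).** *Every $\Gamma$-equivariant noisy gradient learner satisfies*
$$|\mathrm{acc}(\mathcal A,\mathcal D)-\mathrm{acc}(\mathcal A,\mathcal D_0)|\le(1+\sqrt{\mathrm{cost}})\sqrt{\mathcal C}.$$

**Lemma 2.6 (after [Raz17, GRT18]).** *Suppose that $L_g\le\Lambda$ for all $g$, where $\Lambda\ge2$. Suppose also that the orbit is $(\gamma,\delta)$-spread, with $0<\delta\le\gamma\le\Lambda^{-14k}$ for an integer $k\ge5$. Then every $\Gamma$-equivariant streaming learner with $T\ge1$ and $B\le\frac k{16}\log_2(1/\delta)$ satisfies*
$$\mathrm{acc}(\mathcal A,\mathcal D)\le\mathrm{opt}(\mathcal D_0)+5kT\Lambda^{-k}.$$

## 3 Classification under position symmetry

Fix a finite alphabet $\Sigma$, a homomorphism $\varphi$ from $\Sigma^*$ onto a finite monoid $M$, and an output map $\omega:M\to\mathcal Y$. Fix a distribution on $\Sigma$ whose smallest probability is $p>0$. Let $\mathcal D$ be the law of $(x,\omega(\varphi(x)))$, where $x$ has $n$ i.i.d. letters. Taking $M$ to be the transition monoid of an automaton, this covers both its final state and its decision to accept.

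Let $K$ be the minimal two-sided ideal of $M$. Thus $K\subseteq MtM$ for every $t\in M$, with equality when $t\in K$. Fix a nonempty word $u$ such that $e=\varphi(u)$ is an idempotent in $K$. A suitable power of any nonempty word mapped into $K$ will do. Define
$$[w]=e\,\varphi(w)\,e,\qquad N=\{[w']:\ w'\approx w\text{ for some word }w\text{ with }[w]=e\}.$$
The next lemma is proved in Appendix B.

**Lemma 3.1.**

(a) *$H=eMe$ is a group with identity $e$, and $N$ is a normal subgroup.*

(b) *For $s=ret\in K$, the* class *$\langle s\rangle=rNt$ does not depend on the choice of $r,t\in M$. The map $\nu\mapsto r\nu t$ is injective on $N$, and the classes partition $K$.*

(c) *If $v$ and $v'$ both contain $u$, and $w\approx w'$, then $\varphi(vwv')$ and $\varphi(vw'v')$ lie in the same class.*

(d) *There are a nonempty word $w_*$ and permutations $(\sigma_\nu)_{\nu\in N}$ of its positions such that $\varphi(w_*^{\sigma_\nu})=\nu$.*

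Put $\langle s\rangle=\{s\}$ for $s\notin K$, and define
$$\alpha_n=\mathbb E_x\left[\max_{y}\frac{|\{s\in\langle\varphi(x)\rangle:\omega(s)=y\}|}{|\langle\varphi(x)\rangle|}\right].$$

**Theorem 3.2 (The limit of position-equivariant learning).**

(a) *There is $c>0$, depending only on the task, such that for all large $n$,*
$$\mathrm{acc}(\mathcal A,\mathcal D)\le\alpha_n+\exp(-cn)$$
*whenever $\mathcal A$ is position-equivariant and is either a noisy gradient learner of cost at most $\exp(cn)$, or a streaming learner with $T\le\exp(cn)$ and $B\le cn^2$.*

(b) *For every fixed $\epsilon>0$ and all large $n$, there is a one-layer bidirectional transformer of size $\mathrm{poly}(n)$, with i.i.d. Gaussian positional embeddings, with the following property. Noisy gradient descent on its linear readout, with $T,R,1/\tau\le\mathrm{poly}(n)$, reaches expected accuracy at least $\alpha_n-\epsilon$.*

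Part (b) is proved in Appendix C. For part (a), we choose the reference distribution and the prior as follows.

Call $x$ *framed* if its first $\lfloor n/3\rfloor$ letters contain $u$ and so do its last $\lfloor n/3\rfloor$ letters. Splitting these letters into disjoint pieces of length $|u|$ shows that
$$\mathbb P[x\text{ is not framed}]\le2(1-p^{|u|})^{\lfloor n/(3|u|)\rfloor}.\tag{1}$$
Let $\mathcal D_0$ be the law of $(x,\omega(s))$, where $s$ is uniform on $\langle\varphi(x)\rangle$ if $x$ is framed, and uniform on $M$ otherwise.

Let $\ell=|w_*|$, and place $\lfloor n/(3\ell)\rfloor$ disjoint windows of length $\ell$ in the middle third. A permutation $\pi\sim\mu$ applies $\sigma_{\nu_j}$ to window $j$, where the $\nu_j$ are independent and uniform in $N$.

Since the letters are i.i.d., $\pi\mathcal D$ is the law of $(x,\omega(\varphi(x^\pi)))$. By Lemma 3.1(c) it has a density with respect to $\mathcal D_0$, namely
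$$L_\pi(x,y)=\frac{\mathbf 1[y=\omega(\varphi(x^\pi))]}{\mathcal D_0(y\mid x)}\le|M|.$$

**Lemma 3.3.** *There is $c_0>0$ such that $\mathcal C\le\exp(-c_0n)$ for all large $n$.*

*Proof.* Fix a letter $a$, and let $z=(x,y)$ and $z'=(x',y')$ be in the support of $\mathcal D_0$. Suppose that $x$ is framed, and that in some window $j$ the word $x$ reads $w_*$ while $x'$ reads $a^\ell$.

Condition on $\nu_i$ for all $i\ne j$. Then $L_\pi(z')$ does not depend on $\nu_j$. On the other hand, $\varphi(x^\pi)=r\nu_jt$ for fixed $r,t\in M$. By Lemma 3.1(b) this element is uniform on a class, and by Lemma 3.1(c) that class is $\langle\varphi(x)\rangle$. Therefore $\mathbb E_{\nu_j}L_\pi(z)=1$, and so $Q^*(z,z')=0$.

In all cases $|Q^*|\le|M|^2$. Bounding the operator norm by the Hilbert–Schmidt norm,
$$\mathcal C^2\le\mathbb E_{z,z'\sim\mathcal D_0}[Q^*(z,z')^2]\le|M|^4\Big(\mathbb P[x\text{ is not framed}]+(1-p^{2\ell})^{\lfloor n/(3\ell)\rfloor}\Big).$$
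The lemma follows from (1). ∎

*Proof of Theorem 3.2(a).* By (1), $|\mathrm{opt}(\mathcal D_0)-\alpha_n|$ is exponentially small. For noisy gradient learners, apply Lemmas 2.5 and 3.3. For streaming learners, apply Lemma 2.6 with
$$\Lambda=\max(2,|M|),\qquad\gamma=\delta=\exp(-c_0n),\qquad k=\lfloor c_0n/(14\ln\Lambda)\rfloor .$$
Then $k\log_2(1/\delta)=\Omega(n^2)$ and $\Lambda^{-k}\le\Lambda\exp(-c_0n/14)$, so any small enough $c$ works. ∎

**Remark 3.4.** The memory threshold is nearly sharp. A learner can store $O(n\log n/\epsilon)$ examples and output a uniformly random empirical risk minimizer among the at most $n!$ functions $x\mapsto\omega(\varphi(x^\pi))$. This learner is position-equivariant and uses $O(n^2\log n/\epsilon)$ bits. By the standard bound for finite classes, its accuracy is at least $1-\epsilon$.

### 3.1 Application: Characterizing the learnable regular languages

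Call a language $\mathcal L$ *commutative in the interior* if there is a word $u_0$ such that
$$v\,u_0\,w\,u_0\,v'\in\mathcal L\iff v\,u_0\,w'\,u_0\,v'\in\mathcal L\qquad\text{for all }v,v'\text{ and all }w\approx w'.$$

**Corollary 3.5.** *Let the label be membership in a regular language $\mathcal L$.*

(i) *If $\mathcal L$ is commutative in the interior, then for every fixed $\epsilon>0$ the transformer of Theorem 3.2(b) reaches accuracy $1-\epsilon$ in polynomial time.*

(ii) *Otherwise, there is $\epsilon_0>0$ such that, for infinitely many $n$, every learner in Theorem 3.2(a) has accuracy at most $1-\epsilon_0$.*

*It is decidable which case holds.*

*Proof.* Let $M$ be the syntactic monoid of $\mathcal L$, and let $\omega$ indicate acceptance. We first show that $\mathcal L$ is commutative in the interior if and only if $N=\{e\}$.

If $N=\{e\}$, then $u_0=u$ works by Lemma 3.1(c). Conversely, suppose that $u_0$ works. By the definition of the syntactic monoid, $\varphi(u_0wu_0)=\varphi(u_0w'u_0)$ whenever $w\approx w'$. Since $e\in K$, we can write $e=\varphi(vu_0v')$. Then $[w]=\varphi(vu_0\,(v'wv)\,u_0v')$ is unchanged when $w$ is rearranged, so $N=\{e\}$.

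If $N=\{e\}$, then $\alpha_n=1$, which proves (i). Otherwise, take $\nu\in N\setminus\{e\}$. As $M$ is syntactic, there are $r,t$ with $\omega(ret)\ne\omega(r\nu t)$. So $\omega$ is not constant on the class of $s=ret$.

For any $n$, some $s'\in M$ has $\mathbb P[\varphi(x)=s']\ge1/|M|$. Since $s\in Ms'M$, there are words $v,v'$ of length at most $|M|$ with $s=\varphi(v)s'\varphi(v')$. At length $n'=n+|v|+|v'|$, the element $s$ has probability at least $p^{2|M|}/|M|$. Hence $\alpha_{n'}\le1-p^{2|M|}/|M|^2$, which proves (ii).

Finally, rearrangements are generated by adjacent swaps. So $N=\{e\}$ if and only if $er\varphi(ab)te=er\varphi(ba)te$ for all $r,t\in M$ and $a,b\in\Sigma$. This is a finite check. ∎

Star-free languages fall under (i), because their syntactic monoids contain only trivial groups [Sch65]. The parity of the number of occurrences of $11$ falls under (ii), as is seen by taking $w=01100$ and $w'=01010$.

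### 3.2 Application: Group word problems

Let $\Sigma=M=G$ be a finite group with uniform letters, and let the label be the product. Write $G'=[G,G]$. Rearranging a word preserves its image in $G/G'$, and $aba^{-1}b^{-1}\approx aa^{-1}bb^{-1}$. Thus $N=G'$ and $\alpha_n=1/|G'|$. For example, the only learnable feature of a product of permutations is its sign.

Here the alignment has a closed form. Let $\mu$ be uniform on $S_n$, and under $\mathcal D_0$ let $y$ be uniform on the coset $\varphi(x)G'$.

**Theorem 3.6.** *With the sum running over the irreducible complex representations $\rho$ of dimension $d_\rho\ge2$, the alignment is*
$$\mathcal C_n=\frac{|G'|}{|G|}\sum_{\rho:\,d_\rho\ge2}d_\rho^{\,1-n}\left[\binom{n+1+d_\rho}{n+2}-\binom{d_\rho}{n+2}\right].$$
*In particular, let $G$ be non-abelian and let $D$ be the smallest such dimension. Then a position-equivariant noisy gradient learner needs cost $\Omega(D^n/n^{D-1})$ to exceed accuracy $1/|G'|$ by a constant.*

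For $G=S_5$ and $n=32$, the formula gives $\mathcal C_n<2\cdot10^{-15}$. Raising the accuracy from $1/60$ to $1/60+0.1$ already costs more than $10^{12}$.

*Proof.* We have $Q(\pi,\sigma)=|G'|\,\mathbb P_x[\varphi(x^\pi)=\varphi(x^\sigma)]-1$, which depends only on $\pi^{-1}\sigma$. We evaluate this probability by a known character calculation (cf. [CGLS17]).

Let $\rho$ be unitary and irreducible of dimension $d$. Then
$$\operatorname{tr}\rho\big(\varphi(x)\varphi(x^\pi)^{-1}\big)=\sum_{i,j}\prod_{k=1}^n\rho(x_k)_{i_{k-1}i_k}\,\overline{\rho(x_{\pi(k)})_{j_{k-1}j_k}},$$
where the sum is over $i,j\in\{1,\dots,d\}^{\{0,\dots,n\}}$ with $i_0=j_0$ and $i_n=j_n$. By Schur orthogonality, a term has expectation $d^{-n}$ if $j_{k-1}=i_{\pi(k)-1}$ and $j_k=i_{\pi(k)}$ for all $k$, and expectation zero otherwise.

Let $c_\pi$ be the cycle $(0\ \pi(1)\ \cdots\ \pi(n))$. The conditions determine $j$ from $i$, and they require $i$ to be constant on the cycles of $c_{\mathrm{id}}^{-1}c_\pi$. If there are $\kappa(\pi)$ such cycles, the expected trace is $d^{\kappa(\pi)-n}$.

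Now use $\mathbf 1[g=1]=|G|^{-1}\sum_\rho d_\rho\operatorname{tr}\rho(g)$. The $|G|/|G'|$ one-dimensional representations cancel the term $-1$, leaving
$$Q(\mathrm{id},\pi)=\frac{|G'|}{|G|}\sum_{\rho:\,d_\rho\ge2}d_\rho^{\,1+\kappa(\pi)-n}\ \ge\ 0 .$$
A symmetric nonnegative kernel with constant row means has operator norm equal to that mean. So $\mathcal C_n=\mathbb E_\pi Q(\mathrm{id},\pi)$.

Zagier's formula [Zag95, Sta11] states that the number $\kappa$ of cycles in the product of a fixed $m$-cycle and a uniformly random $m$-cycle of $S_m$ satisfies
$$\mathbb E\,d^\kappa=\binom{m+d}{m+1}-\binom d{m+1}.$$
Apply it with $m=n+1$. The last claim follows from Lemma 2.5. ∎

The same calculation says how dense intermediate supervision has to be.

**Corollary 3.7.** *Suppose that training labels also give the prefix products at a fixed set of positions, and that this set avoids $m$ consecutive positions. Let a noisy gradient learner be equivariant under permutations of these $m$ positions. Then it predicts the final product with accuracy at most $1/|G'|+(1+\sqrt{\mathrm{cost}})\sqrt{\mathcal C_m}$. For non-abelian $G$, a constant gain at polynomial cost therefore requires $m=O(\log n)$.*

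*Proof.* Add to the label the prefix products at both ends of the segment, and let the learner ignore them. The example then determines the segment's product. Define $\mathcal D_0$ by replacing that product with one uniform element of its $G'$-coset, and recomputing all labels.

The densities $L_\pi$ now depend only on the segment and its product, and are those of Theorem 3.6 at length $m$. Under $\mathcal D_0$ the final product is uniform on a coset given $x$. Apply Lemma 2.5, whose proof is unchanged when the score counts only the final product. ∎

## 4 Hardness under vocabulary symmetry

Let $G$ be a finite group with $|G|\ge2$. Let $\Sigma$ be a vocabulary of $q$ tokens, and let $\varphi:\Sigma\to G$ take each value equally often. Let $\mathcal D$ be the law of $(x,\varphi(x_1)\cdots\varphi(x_n))$ for uniform $x\in\Sigma^n$. Examples are modular addition, with $\Sigma=G=\mathbb Z_q$, and a fixed group tokenized in chunks of $j$ elements, with $\Sigma=G^j$.

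The permutations of $\Sigma$ act on each token of the input. We allow any action on the labels, so that tied and untied output embeddings are both covered.

**Theorem 4.1.** *Let $\mathcal A$ be vocabulary-equivariant.*

(a) *If $\mathcal A$ is a noisy gradient learner, then for every $t\in(0,1)$,*
$$\mathrm{acc}(\mathcal A,\mathcal D)\le\frac1{|G|}+(1+\sqrt{\mathrm{cost}})\Big(|G|^2t^n+2|G|^3\exp(-qt^2/128)\Big)^{1/2}.$$

(b) *There are absolute constants $c,C>0$ such that the following holds when $m=\min(n,q)\ge C\ln|G|$. Let $\mathcal A$ be a noisy gradient learner of cost at most $\exp(cm)$, or a streaming learner with $T\le\exp(cm)$ and $B\le cqm/\ln|G|$. Then $\mathrm{acc}(\mathcal A,\mathcal D)\le1/|G|+\exp(-cm)$.*

For addition modulo $q$, take $t=q^{-1/4}$ in part (a). The cost of learning is then superpolynomial in $q$ as soon as $n\to\infty$, however slowly. For bounded $n$, a lookup table can be trained at polynomial cost. For $n\le q$, the memory bound is sharp up to logarithmic factors, since storing $O(q\log q)$ examples suffices as in Remark 3.4.

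*Proof.* Let $\mathcal D_0$ be uniform on $\Sigma^n\times G$, and let $\mu$ be uniform on the permutations of $\Sigma$. Under $\pi\mathcal D$ the label is a function $y_\pi(x)$, obtained by applying a bijection to $\varphi(\pi^{-1}x_1)\cdots\varphi(\pi^{-1}x_n)$. Hence
$$L_\pi\le|G|,\qquad Q(\pi,\sigma)=|G|\,\mathbb P_x[y_\pi(x)=y_\sigma(x)]-1 .$$

Consider the walk on $G\times G$ that multiplies on the right by $(\varphi(\pi^{-1}a),\varphi(\sigma^{-1}a))$ for a uniform token $a$. Let $F$ be its transition matrix, and let $J$ be the matrix with all entries $|G|^{-2}$. Put $\lambda(\pi,\sigma)=\|F-J\|$, which is symmetric in $\pi$ and $\sigma$.

Since $F$ is doubly stochastic, $F^n-J=(F-J)^n$. The event $y_\pi(x)=y_\sigma(x)$ says that the walk from the identity ends in a certain set of $|G|$ pairs. Therefore
$$|Q(\pi,\sigma)|\le\min\big(|G|,\ |G|^{3/2}\lambda(\pi,\sigma)^n\big).\tag{2}$$

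Fix $\pi$ and draw $\sigma$. As $\varphi$ is balanced, $\mathbb E_\sigma F=J$. The matrix $F$ is an average of $q$ permutation matrices, so swapping two values of $\sigma^{-1}$ changes it by at most $4/q$ in norm. Reveal the values of $\sigma^{-1}$ one at a time. The completions of two choices for the next value can be coupled to differ by one swap. So the resulting Doob martingale has increments of norm at most $4/q$.

The matrix Azuma inequality [Tro12, Theorem 7.1], applied to the self-adjoint dilation, gives the following bound. A martingale of $d\times d$ matrices with $q$ increments of norm at most $\beta$ moves by at least $t$ with probability at most $2d\exp(-t^2/(8q\beta^2))$. Thus
$$\mathbb P_\sigma[\lambda(\pi,\sigma)>t]\le2|G|^2\exp(-qt^2/128).\tag{3}$$

Write $\|\Delta_f\|_2^2=\mathbb E_{\pi,\sigma}[f(\pi)f(\sigma)Q(\pi,\sigma)]$, and split according to whether $\lambda\le t$. When $\lambda>t$, use $2|f(\pi)f(\sigma)|\le f(\pi)^2+f(\sigma)^2$. Then (2) and (3) give
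$$\|\Delta_f\|_2^2\le|G|^2t^n\|f\|_1^2+2|G|^3\exp(-qt^2/128)\|f\|_2^2 .$$
Part (a) follows from Lemma 2.5.

For part (b), take $t=1/2$. If $C$ is large enough, the orbit is $(\gamma,\delta)$-spread with $\gamma=\exp(-m/1000)$ and $\delta=\exp(-q/1000)$. Apply Lemma 2.5, or Lemma 2.6 with $\Lambda=|G|$ and $k=\lfloor m/(14000\ln|G|)\rfloor\ge5$. ∎

## 5 Discussion

The classification in Theorem 3.2 does not cover causal masks, rotary encodings or recurrence. Theorem 4.1 covers these, but needs a large vocabulary. Some restriction is unavoidable: over a fixed alphabet there are only finitely many automata of a given size, and a learner that knows the order of the positions can try them all. It is open which fixed automata causal transformers learn from standard initializations.

The positive result uses hand-set frozen weights, and its polynomial exponent depends on $\epsilon$. It shows that $\alpha_n$ is the exact limit for the class of learners we consider. A particular training recipe may fall short of this limit, as happens in practice for parity [HR24].

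Finally, our streaming bounds assume fresh examples. Extending them to many epochs over a stored dataset, or to inputs with dependent letters, would need further arguments.

## A Lower bounds from orbits, proofs of Lemmas 2.5 and 2.6

Both proofs start from the identity
$$\mathrm{acc}(\mathcal A,\mathcal D)=\mathbb E_{g\sim\mu}\,\mathrm{acc}(\mathcal A,g\mathcal D),\tag{4}$$
which follows from Definition 1.1. Equivariance is not used again.

### A.1 Noisy gradient learners, proof of Lemma 2.5

Let $\mathbb P_g$ and $\mathbb P_0$ be the laws of the seed and the answers when training on $g\mathcal D$ and on $\mathcal D_0$. By the chain rule and the formula for the divergence between Gaussians,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_g)=\frac1{2\tau^2}\sum_{t=1}^T\mathbb E_{\mathbb P_0}\big\|\mathbb E_{\mathcal D_0}[v_t\,(L_g-1)]\big\|^2 .$$
Under $\mathbb P_0$ the functions $v_t$ do not depend on $g$. Applying the alignment bound to each coordinate gives $\mathbb E_g\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le\mathrm{cost}\cdot\mathcal C/2$. By the inequalities of Pinsker and Jensen,
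$$\mathbb E_g\mathrm{TV}(\mathbb P_0,\mathbb P_g)\le\tfrac12\sqrt{\mathrm{cost}\cdot\mathcal C}.$$
Up to this error, (4) equals $\mathbb E_{h\sim\mathcal A(\mathcal D_0)}\mathbb E_g\,\mathrm{acc}_{g\mathcal D}(h)$. The score of any fixed $h$ has norm at most one, so $\mathbb E_g|\mathrm{acc}_{g\mathcal D}(h)-\mathrm{acc}_{\mathcal D_0}(h)|\le\sqrt{\mathcal C}$. ∎

### A.2 Streaming learners, proof of Lemma 2.6

By (4), we may draw $g\sim\mu$ and train on $g\mathcal D$. Condition on the seed. The learner becomes a deterministic program with layers $0,\dots,T$, one initial state, and at most $2^B$ states per layer. Set
$$\epsilon=\Lambda^{-k}\le\tfrac1{32},\qquad A=\delta^{-1/8}\ge\Lambda^8,\qquad U=A^2/\epsilon .$$
We may assume that $5kT\epsilon\le1$, as otherwise the bound is trivial. Write $L(z)$ for the function $g\mapsto L_g(z)$.

We have $\gamma+\delta U^2\le\epsilon^{14}+\epsilon^5\le\epsilon^4$. So Chebyshev's inequality shows that every $f\ge0$ with $\|f\|_2\le U\|f\|_1$ satisfies
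$$\mathbb P_{z\sim\mathcal D_0}\Big[\big|\langle f,L(z)\rangle-\|f\|_1\big|>\epsilon\|f\|_1\Big]\le\epsilon^2 .\tag{5}$$

**Stopping the run.** We define stopping rules layer by layer. For a state $v$, let $p_v$ be the probability of reaching $v$ without having stopped, and discard states with $p_v=0$. Let $f_v$ be the density of $g$ with respect to $\mu$ conditional on this event, and let $\bar f_v=f_v\mathbf 1[f_v\le U]$.

Call $v$ *significant* if $\|f_v\|_2>A$. The run stops at every significant state. At any other state $v$ before layer $T$, it stops if $f_v(g)>U$, or if the next example $z$ has $\langle\bar f_v,L(z)\rangle<(1-\epsilon)^2$.

Given that the run reaches such a state $v$, the pair $(g,z)$ has density $f_v(g)L_g(z)$ with respect to $\mu\otimes\mathcal D_0$. The event $f_v(g)>U$ has probability at most $A^2/U=\epsilon$. Hence $\|\bar f_v\|_1\ge1-\epsilon$, and (5) applies to $\bar f_v$. The additional probability of stopping because of $z$ is
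$$\mathbb E_{z\sim\mathcal D_0}\Big[\langle\bar f_v,L(z)\rangle\,\mathbf 1\big[\langle\bar f_v,L(z)\rangle<(1-\epsilon)^2\big]\Big]\le\epsilon^2 .$$
So these two rules stop the run with total probability at most $2T\epsilon$.

**Significant states are rarely reached.** Fix a significant state $s$, and put $\psi=f_s/\|f_s\|_2$. Define
$$Z_t=\sum_{v\text{ in layer }t}p_v\langle f_v,\psi\rangle^k,$$
so that $Z_0\le1$.

Consider a state $v'$ in layer $t+1$. Its density $f_{v'}$ is a mixture of the densities $\bar f_vL(z)/\langle\bar f_v,L(z)\rangle$, over the non-stopping transitions $(v,z)$ into $v'$. The weights are $p_v\mathcal D_0(z)\langle\bar f_v,L(z)\rangle/p_{v'}$. By Jensen's inequality and the rule for stopping on $z$,
$$Z_{t+1}\le(1-\epsilon)^{-2(k-1)}\sum_{v\text{ in layer }t}p_v\,\mathbb E_{z\sim\mathcal D_0}\big[\langle\bar f_v\psi,L(z)\rangle^k\big].$$

Let $f=\bar f_v\psi$. Then $\|f\|_2\le U$, $\|f\|_1\le\langle f_v,\psi\rangle$, and $\langle f,L(z)\rangle\le\Lambda\|f\|_1$ for every $z$. If $\|f\|_1<1$, the expectation above is at most $\Lambda^k$. Otherwise (5) applies, and the expectation is at most
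$$\|f\|_1^k\big((1+\epsilon)^k+\Lambda^k\epsilon^2\big)\le(1+\epsilon)^{k+1}\langle f_v,\psi\rangle^k .$$
It follows that $Z_{t+1}\le\exp(5k\epsilon)(Z_t+\Lambda^k)$. Since $5kT\epsilon\le1$, we get $Z_t\le6T\Lambda^k$ for all $t\le T$.

As $\langle f_s,\psi\rangle>A$, this gives $p_s\le6T(\Lambda/A)^k$. The initial state is not significant, so there are at most $T2^B\le TA^{k/2}$ significant states. Also $6T^2\le\Lambda^{2k}$. The probability of stopping at a significant state is therefore at most $(\Lambda^3/\sqrt A)^k\le\epsilon$.

**Accuracy of the remaining runs.** Suppose that the run ends, without stopping, at a state $v$ with output $h$. Then $\|f_v\|_1=1$ and $\|f_v\|_2\le A$. By Cauchy–Schwarz, its conditional accuracy is
$$\mathbb E_g[f_v(g)\,\mathrm{acc}_{g\mathcal D}(h)]\le\mathrm{acc}_{\mathcal D_0}(h)+\|\Delta_{f_v}\|_2\le\mathrm{opt}(\mathcal D_0)+\epsilon^2 .$$
Counting every stopped run as correct, the total excess over $\mathrm{opt}(\mathcal D_0)$ is at most $2T\epsilon+\epsilon+\epsilon^2\le5kT\epsilon$. ∎

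## B Classes in the minimal ideal, proof of Lemma 3.1

**(a)** The set $H=eMe$ is a finite monoid with identity $e$. For $s\in H$, minimality of $K$ gives $e=rst$, and we may take $r,t\in H$. In a finite monoid, an element with a one-sided inverse is invertible. So $r$ and $t$ are invertible in $H$, and hence so is $s$.

The empty word shows that $e\in N$. The identity $[w_1uw_2]=[w_1][w_2]$ shows that $N$ is closed under products, so it is a subgroup. For $h\in H$, choose words $v,v'$ with images $h,h^{-1}$. Then $[vwv']=h[w]h^{-1}$ for every $w$, so $N$ is normal.

**(b)** Every element of $K=MeM$ can be written as $r_1t_1$ with $r_1\in Me$ and $t_1\in eM$. Suppose that $r_1t_1=r_2t_2$ are two such factorizations.

Multiply on the right by $e$. Since $t_1e,t_2e\in H$, we get $r_2=r_1h$ with $h=(t_1e)(t_2e)^{-1}$. Now multiply the original equation on the left by $e$, and cancel $er_1\in H$. This gives $t_1=ht_2$. Therefore
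$$r_2Nt_2=r_1hNh^{-1}t_1=r_1Nt_1 .$$

The map $\nu\mapsto r\nu t$ is injective because $e(r\nu t)e=(ere)\nu(ete)$ is a product in the group $H$. Finally, the class of $r\nu t=(r\nu)et$ is $r\nu Nt=rNt$. So the classes partition $K$.

**(c)** Let $w\approx w'$, and choose a word $w_0$ with image $[w]^{-1}$. Then $[w_0w]=e$ and $[w_0w']=[w]^{-1}[w']$. Hence $[w']\in[w]N$.

Now write $v=v_1uv_2$ and $v'=v_3uv_4$. Then $\varphi(vwv')=\varphi(v_1)h\varphi(v_4)$, where $h=[v_2wv_3]$. By the previous paragraph, replacing $w$ with $w'$ replaces $h$ with $h\nu$ for some $\nu\in N$. This preserves the class.

**(d)** For each $\nu\in N$, choose $w_\nu\approx w'_\nu$ with $[w_\nu]=e$ and $[w'_\nu]=\nu$. List $N$ as $\nu_1,\dots,\nu_{|N|}$, and set
$$w_*=u\,w_{\nu_1}\,u\,w_{\nu_2}\,u\cdots w_{\nu_{|N|}}\,u .$$
Let $\sigma_\nu$ rearrange the piece $w_\nu$ into $w'_\nu$ and fix all other positions. Then $\varphi(w_*^{\sigma_\nu})$ is a product in which one factor is $\nu$ and all others are $e$. ∎

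## C Achievability, proof of Theorem 3.2(b)

We use the reference distribution $\mathcal D_0$ of Lemma 3.3. The learner constructed below is position-equivariant by Proposition 2.3, and has polynomial cost. By Lemmas 2.5 and 3.3, its accuracies on $\mathcal D$ and $\mathcal D_0$ differ by $\exp(-\Omega(n))$. So it suffices to reach $\mathrm{opt}(\mathcal D_0)-O(\epsilon)$ when training on $\mathcal D_0$, and then to rescale $\epsilon$.

Let $\eta(x)\in\mathbb R^{\mathcal Y}$ be the conditional law of the label under $\mathcal D_0$.

**A sufficient summary.** Choose a constant $k$ such that, with probability at least $1-\epsilon^2$, the first $k$ letters contain $u$ and so do the last $k$ letters. Take $n\ge3k$.

For a tuple $I$ of $2k$ positions, let $s_I(x)$ consist of the letter counts of $x$ together with the letters at $I$. It takes at most $V=(n+1)^{|\Sigma|}|\Sigma|^{2k}$ values. Let $I_*$ list the first $k$ and last $k$ positions. When both ends contain $u$, Lemma 3.1(c) shows that $s_{I_*}(x)$ determines $\eta(x)$.

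**The network.** Let $m=\lceil n^{2k}\ln(1/\epsilon)\rceil$. Each position carries a one-hot token embedding and a positional embedding of $2km$ independent standard Gaussians. A dedicated token attends to the input with $2km+1$ softmax heads, whose values are the token embeddings. One head has zero scores and returns the letter frequencies. Each other head scores positions by $\beta$ times its own coordinate of the positional embedding.

In a given coordinate, the two largest entries differ by less than $\zeta$ with probability at most $n^2\zeta$. Take $\zeta=\epsilon/(2kmn^2)$ and $\beta=n/\zeta$. With probability at least $1-\epsilon$, each of these heads then puts weight at least $1-n\exp(-n)$ on its top position.

The top positions are independent and uniform. Group them into tuples $I_1,\dots,I_m$. With probability at least $1-\epsilon$, one of these tuples equals $I_*$. Condition on both events.

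A mixed-radix encoding of $s_{I_j}(x)$ is an integer. A linear function $\xi_j$ of the head outputs, with polynomially bounded coefficients, approximates it within $1/4$ for large $n$. For each possible code $i$, the ReLU combination
$$4\Big[(\xi_j-i+\tfrac12)_+-(\xi_j-i+\tfrac14)_+-(\xi_j-i-\tfrac14)_++(\xi_j-i-\tfrac12)_+\Big]$$
is then exactly the indicator that $s_{I_j}(x)$ has code $i$. So a fixed feedforward block computes the vector $\Psi(x)$ of all these indicators, and $\|\Psi(x)\|^2=m$. The prediction is the largest coordinate of $W\Psi(x)$. Only $W$ is trained.

**Training.** Use the loss $\frac12\|W\Psi(x)-\mathbf 1_y\|^2$, step size $1/m$, and $W_0=0$. Up to an additive constant, the population loss is
$$\Phi(W)=\tfrac12\,\mathbb E\|W\Psi(x)-\eta(x)\|^2,$$
which is convex and $m$-smooth.

Let $W^\circ$ store $\eta$ on those values of $s_{I_*}$ for which both ends contain $u$, and be zero elsewhere. Then $\Phi(W^\circ)\le\epsilon^2/2$ and $\|W^\circ\|_F^2\le V$. Take $T=\lceil mV/\epsilon^2\rceil$. Without noise or clipping, the standard guarantee for smooth convex gradient descent gives
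$$\Phi(W_T)\le\Phi(W^\circ)+\frac{m\|W^\circ\|_F^2}{2T}\le\epsilon^2 .$$

Choose $\tau=1/\mathrm{poly}(n)$ so that the norms of the $T$ noise vectors sum to at most $\epsilon$, with probability at least $1-\epsilon$. The gradient step is nonexpansive. So on this event the noise changes each $W_T\Psi(x)$ by at most $\epsilon$, and all iterates have $\|W_t\|_F\le T+1$. Per-example gradients then have norm at most $(T+2)m$. Taking this value as $R$, clipping never acts.

Thus $\mathbb E_x\|W_T\Psi(x)-\eta(x)\|\le3\epsilon$. At each $x$, predicting the largest coordinate of $W_T\Psi(x)$ loses at most $2\|W_T\Psi(x)-\eta(x)\|$ in accuracy against the optimal prediction. Including the three failure events,
$$\mathrm{acc}(\mathcal A,\mathcal D_0)\ge\mathrm{opt}(\mathcal D_0)-9\epsilon .\qquad∎$$
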